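\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{\bf Change Point Detection in Adaptively Scheduled Pairwise Comparison Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much information is needed to count the change points of the piecewise stationary covariate-assisted ranking estimation (PS-CARE) model. Han and Lee (2024) proved that a minimum description length (MDL) estimator is consistent when the model is fixed and the compared pairs are sampled independently. We introduce a local MDL criterion with a finite-sample guarantee for any number $n$ of items, any connected comparison graph, any scores, any number of change points, and any rule that chooses the $T$ pairs in response to earlier outcomes. It needs information of order $\sum_i\log\deg(i)+\log T$ at each change point, plus a term of order $n\log\log T$. For $T\ge n^3$, a lower bound for every graph shows that no estimator can do better, up to constants and this additive term. On the complete graph the threshold has exact order $n\log n+\log T$. Under independent sampling, a refinement locates each change point at the rate that is optimal when the scores are known. This is smaller by a factor of at least order $n$ than the rate conjectured to be optimal by Li, Rinaldo and Wang (2022). We also extend the theorem of Han and Lee for their own estimator to a growing number of items, and show that this estimator misses changes that the new criterion finds.
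\end{abstract}

\section{Introduction}

Rankings of sports teams, game players and language models are commonly built from pairwise comparisons. The standard tool is the Bradley-Terry-Luce (BTL) model (Bradley and Terry, 1952; Luce, 1959), which gives the $n$ items scores $\theta_1,\dots,\theta_n$ and sets
\begin{equation}\label{btl}
P(\text{item $i$ beats item $j$})=\sigma(\theta_i-\theta_j),\qquad \sigma(x)=1/(1+e^{-x}).
\end{equation}
The covariate-assisted ranking estimation (CARE) model of Fan et al.\ (2022) explains part of each score by item covariates. Fang et al.\ (2026) survey the area.

Scores change over time. Gradual change is treated by Glickman (1999) and Bong et al.\ (2020), among others, and Li, Xu and Hu (2026) give a Bayesian model for regimes of competitive balance. Two papers on abrupt change are closest to ours. Li, Rinaldo and Wang (2022) obtain finite-sample rates for a penalized likelihood estimator. Their signal condition deteriorates with the number of change points, the range of the scores and the inverse spectral gap of the comparison graph. Han and Lee (2024) introduce the piecewise stationary CARE (PS-CARE) model. Their main theorem states that a minimum description length (MDL) estimator of the number and relative locations of the change points converges in probability, for a fixed model whose segments grow linearly with the number $T$ of comparisons.

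Both papers sample the pairs independently and uniformly from a graph. Playoffs, Swiss tournaments and rating-based matchmaking instead choose each pair by looking at past results. This paper allows every such schedule and makes four contributions.
\begin{enumerate}
\item A local MDL criterion counts and brackets the change points under any schedule. It needs no bound on the scores, the number of change points or the segment lengths (Theorem~\ref{t1}).
\item The information it requires is necessary, up to constants and an additive term of order $n\log\log T$, on every connected graph when $T\ge n^3$. To this accuracy the threshold depends on the graph only through its degrees. On the complete graph the bounds match up to constants, even for bounded scores (Theorem~\ref{t2}).
\item Under independent sampling, a refinement attains the localization rate of an oracle who knows the scores (Theorem~\ref{t3}).
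\item The estimator of Han and Lee remains consistent with many items and shrinking changes, but its threshold is of the larger order $n\log T$ (Theorem~\ref{t4}).
\end{enumerate}

Several ingredients come from earlier work. The link between code lengths and Hellinger-type error is due to Barron and Cover (1991). Inferring change points from intervals on which a local test rejects follows Frick et al.\ (2014), Pilliat et al.\ (2023) and Fryzlewicz (2024). The refinement uses the bounded substitute for the log-likelihood ratio of Baraud and Birg\'e (2018). In linear regression with general adaptive covariates, confidence sets pay a factor $\log T$ per parameter (Abbasi-Yadkori et al., 2011), and Lattimore (2023) shows in continuous time that this is unavoidable. Our lower bounds are in the spirit of his, and one of them uses a version of the posterior bisection scheme of Horstein (1963).

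Section~\ref{s2} sets up the model. Section~\ref{s3} derives the criterion and states the theorems. Section~\ref{s4} describes the computation, and Section~\ref{s5} lists what remains open. All proofs are in the appendix.

\section{Model Formulation}\label{s2}

\subsection{The CARE Model}

Item $i$ has a known covariate vector $z_i\in\R^d$ and the score $\theta_i=\alpha_i+z_i^\top\beta$. The matrix with rows $(1,z_i^\top)$ has full column rank, and $\alpha$ is constrained to be orthogonal to its columns. Every $\theta\in\R^n$ is then, up to an additive constant, the score vector of exactly one admissible pair $(\alpha,\beta)$. Maximizing the CARE likelihood is therefore the same as maximizing over $\theta\in\R^n$. We work with $\theta$ and need no further condition on the covariates.

\subsection{Piecewise Stationary CARE Model under a General Schedule}

Let $\G=([n],E)$ be a connected graph, with $n\ge2$, and let $T\ge3$. For an edge $e=(i,j)$ with $i<j$, write $\theta[e]=\theta_i-\theta_j$. There are $K\ge0$ nonrandom change points
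\[
0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=T.
\]
The $k$-th segment $(\tau_{k-1},\tau_k]$ has length $n_k$ and score vector $\theta^{(k)}\in\R^n$. Consecutive score vectors differ by a nonconstant vector. Intervals of time are always intervals of integers.

At time $t$ an edge $e_t\in E$ is chosen by an arbitrary, possibly randomized, function of the past. We call this rule the \emph{schedule}. Given the past and $e_t$, the outcome $y_t$ is Bernoulli with mean $\sigma(\theta^{(k)}[e_t])$, where $t$ lies in segment $k$. With $A(x)=\log(1+e^x)$, the log-likelihood of an interval $I$ and its supremum are
\[
L_I(\theta)=\sum_{t\in I}\{y_t\theta[e_t]-A(\theta[e_t])\},\qquad \hat L_I=\sup_{\theta\in\R^n}L_I(\theta).
\]
The supremum is finite even when it is not attained. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

\section{Change Point Detection using Local MDL}\label{s3}

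\subsection{Derivation of the Local MDL Criterion}

Han and Lee (2024) encode each parameter of a segment with $\frac12\log n_k$ units. Their estimator minimizes
\begin{equation}\label{hl}
\log(K+1)+(K+1)\log T+\frac{n+d-1}{2}\sum_{k=1}^{K+1}\log n_k-(\log_2e)\sum_{k=1}^{K+1}\hat L_{(\tau_{k-1},\tau_k]}
\end{equation}
over candidate segmentations whose segments all have length at least $\epsilon T$, for a fixed $\epsilon>0$.

We encode a \emph{displacement} of the scores instead, and only coarsely. The code names a spanning tree of $\G$, and gives a sign and a binary order of magnitude for each edge of the tree. Put
\[
\nu=\lceil\log_2(2nT)\rceil,\qquad Q=\{0\}\cup\{\pm2^jT^{-1/2}:0\le j\le\nu\},
\]
and define the codebook
\[
\W=\{w\in\R^n:\ w_1=0,\ w[e]\in Q\text{ for all edges $e$ of some spanning tree of }\G\}.
\]
A spanning tree rooted at item 1 is determined by the parents of the other items. Hence
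\[
|\W|\le N_0:=(2\nu+3)^{n-1}\prod_{i=1}^n\deg(i).
\]
Adding $\log T$ for a location and $2\log T+1$ to control the error probability gives
\begin{equation}\label{gamma}
\gamma=\log(N_0T^3)+1=\sum_{i=1}^n\log\deg(i)+(n-1)\log(2\nu+3)+3\log T+1.
\end{equation}
Since $n\log x\le n\log n+x$ for $x>0$, we always have $\gamma\le C(n\log n+\log T)$.

Call an interval $(a,b]$ \emph{significant} if one split shortens the description of its outcomes by more than $4\gamma$:
\begin{equation}\label{sig}
\max_{a<s<b}\{\hat L_{(a,s]}+\hat L_{(s,b]}-\hat L_{(a,b]}\}>4\gamma.
\end{equation}
The multiplier 4 comes from the proof. Let $\hat K$ be the largest number of pairwise disjoint significant intervals. For $1\le k\le\hat K$, define
\begin{align*}
r_k&=\min\{b:(0,b]\text{ contains $k$ disjoint significant intervals}\},\\
l_k&=\max\{a:(a,T]\text{ contains $\hat K-k+1$ disjoint significant intervals}\},
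\end{align*}
and $\hat\tau_k=\lfloor(l_k+r_k)/2\rfloor$. The procedure uses only the data and the degrees of $\G$. In particular, it does not use the schedule.

\subsection{Theoretical Properties}

A change among items that are never compared cannot be seen, so the signal must be measured on the comparisons that take place. Let
\[
D(x,x')=A(x)+A(x')-2A\Big(\frac{x+x'}2\Big),\qquad h^2(x,x')=1-e^{-D(x,x')/2}.
\]
These are the R\'enyi divergence of order $1/2$ and the squared Hellinger distance between the Bernoulli laws with log-odds $x$ and $x'$. Both increase strictly as $x$ moves away from $x'$, both are of order $(x-x')^2$ on bounded sets, and $D\ge2h^2$. Write $D_I(\theta,\theta')=\sum_{t\in I}D(\theta[e_t],\theta'[e_t])$.

For $\tau_{k-1}\le a\le\tau_k\le b\le\tau_{k+1}$, the \emph{information} about the $k$-th change in $(a,b]$ is
\[
J_k(a,b)=\inf_{\theta\in\R^n}\big\{D_{(a,\tau_k]}(\theta,\theta^{(k)})+D_{(\tau_k,b]}(\theta,\theta^{(k+1)})\big\}.
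\]
It is the divergence from the truth to the nearest model without a change. Call integers $\rho_0,\dots,\rho_K$ \emph{cut points} if $\rho_0=0$, $\rho_K=T$ and $\tau_k\le\rho_k\le\tau_{k+1}$ for each $k$. The \emph{signal} is
\[
S=\max_{\text{cut points}}\ \min_{1\le k\le K}J_k(\rho_{k-1},\rho_k),
\]
with $S=\infty$ if $K=0$. It is random, because the pairs are.

\begin{thm}\label{t1}
For every PS-CARE model and every schedule, the following hold with probability at least $1-2T^{-2}$.

(a) Every significant interval $(a,b]$ satisfies $a<\tau_k<b$ for some $k$. In particular, $\hat K\le K$.

(b) If $S>12\gamma$, then $\hat K=K$. Moreover, for any cut points with $\min_kJ_k(\rho_{k-1},\rho_k)>12\gamma$ and every $k$,
\[
\rho_{k-1}\le l_k<\tau_k<r_k\le\rho_k,\qquad J_k(\rho_{k-1},r_k-1)\le12\gamma,\qquad J_k(l_k+1,\rho_k)\le12\gamma.
\]
\end{thm}

Thus the bracket $(l_k,r_k)$ extends on either side of $\tau_k$ no further than is needed to collect $12\gamma$ units of information. The next theorem gives the converse to the counting statement. Put
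\[
\Lambda=\sum_{i=1}^n\log\deg(i)+\log T.
\]

\begin{thm}\label{t2}
There are universal constants $c,C,T_0$ such that the following holds whenever $T\ge\max(n^3,T_0)$.

(a) For every connected graph there is a schedule under which every estimator $\check K$, even one that knows the schedule, satisfies
\[
P(\check K\ne K\text{ and }S\ge c\Lambda-Cn)\ge1/3
\]
for some PS-CARE model with $K\le2$.

(b) For the complete graph, the same holds with $c(n\log n+\log T)$ in place of $c\Lambda-Cn$, and with all scores in $[-1,1]$.
\end{thm}

Let $S^*$ be the infimum of the numbers $s\ge0$ for which some estimator has $P(\check K\ne K,\,S>s)\le1/4$ under every model and schedule on $\G$. For $T\ge\max(n^3,T_0)$, the two theorems give
\begin{equation}\label{minimax}
c\Lambda-Cn\le S^*\le C(\Lambda+n\log\log T).
\end{equation}
So $S^*\asymp\Lambda$ as $T\to\infty$ whenever the geometric mean of the degrees is at least a fixed positive power of $\log T$. On the complete graph, $S^*\asymp n\log n+\log T$ throughout the stated range. This is the order of $\log(n!\,T)$, the code length of one ranking and one location.

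The signal becomes explicit when the schedule contains some random sampling.

\begin{assumption}\label{a1}
There are weights $\mu(e)\ge0$ such that $P(e_t=e\mid\text{past})\ge\mu(e)$ for all $t$ and $e$.
\end{assumption}

\begin{assumption}\label{a2}
Each $e_t$ is drawn from a probability distribution $\mu$ on $E$, independently of the past.
\end{assumption}

Assumption~\ref{a1} covers matchmaking that occasionally picks a random pair. Assumption~\ref{a2} is a special case, and with uniform $\mu$ it is the sampling scheme of the two earlier papers. The weights need not be known. Define
\[
H^2(\theta,\theta')=\sum_{e\in E}\mu(e)h^2(\theta[e],\theta'[e]),\qquad H_k=H(\theta^{(k)},\theta^{(k+1)}),\qquad\Delta_k=\min(n_k,n_{k+1}).
\]
The function $H$ satisfies the triangle inequality, and $H\le1$.

Under Assumption~\ref{a2} we refine the locations. Put $r_0=0$ and $l_{\hat K+1}=T$. Let $B_k$ be the leftmost among the longest dyadic intervals $(i2^j,(i+1)2^j]$ in the middle third of $(r_{k-1},l_k]$. Using a fixed rule that sees only the data in $B_k$, choose $\hat\theta^{(k)}$ with $L_{B_k}(\hat\theta^{(k)})\ge\hat L_{B_k}-1$. Let $\hat p_{k,t}$ be the probability that $\hat\theta^{(k)}$ gives to the outcome $y_t$ on the edge $e_t$, and set
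\begin{equation}\label{refine}
\tilde\tau_k\in\mathop{\rm arg\,max}_{l_k<s<r_k}\ \sum_{t=l_k+1}^s\frac{\sqrt{\hat p_{k,t}}-\sqrt{\hat p_{k+1,t}}}{\sqrt{\hat p_{k,t}}+\sqrt{\hat p_{k+1,t}}}.
\end{equation}
If a set needed here is empty, put $\tilde\tau_k=\hat\tau_k$.

\begin{thm}\label{t3}
(a) Suppose that Assumption~\ref{a1} holds and $\Delta_kH_k^2\ge226\gamma$ for all $k$. On an event $\Omega$ of probability at least $1-3T^{-2}$,
\[
\hat K=K\qquad\text{and}\qquad|\hat\tau_k-\tau_k|\le112\gamma/H_k^2\quad\text{for all }k.
\]
(b) There is a universal constant $C_1\ge226$ such that, if Assumption~\ref{a2} holds and $\Delta_kH_k^2\ge C_1\gamma$ for all $k$, then for every $k$ and $x\ge1$,
\[
P(\Omega\cap\{|\tilde\tau_k-\tau_k|\ge x\})\le338\exp(-xH_k^2/140).
\]
\end{thm}

The rate $H_k^{-2}$ cannot be improved even when the scores are known. Indeed, two positions of $\tau_k$ at distance $2x$ give laws with Hellinger affinity $(1-H_k^2)^{2x}$. By Le Cam's inequality (Tsybakov, 2009, Lemma 2.3), any estimator errs by at least $x$ under one of them with probability at least $\frac14(1-H_k^2)^{4x}$.

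In the fixed model of Han and Lee, $H_k>0$ is constant and $\gamma=O(\log T)$. Theorem~\ref{t3} and the Borel-Cantelli lemma then give almost sure consistency, and the refined relative locations have error $O_P(1/T)$.

To compare with Li, Rinaldo and Wang (2022), let $\mu$ be uniform and let all winning probabilities lie in $[p,1-p]$. Let $\kappa$ be the smallest Euclidean jump of the centered scores, $\Delta=\min_k\Delta_k$, $d_{\max}$ the largest degree, and $\lambda_2\le2d_{\max}$ the spectral gap of the Laplacian of $\G$. Their Assumption 3.1 and Theorem 3.3 give the first row below, where $\mathcal B_T\to\infty$. Both rows hold with probability $1-O(T^{-2})$.
\[
\begin{array}{l|c|c}
&\text{sufficient order of }\Delta\kappa^2&\text{order of the largest error}\\ \hline
\rule{0pt}{26pt}\text{Li, Rinaldo and Wang}&\dfrac{\mathcal B_TK|E|\,n\,d_{\max}\log(nT)}{p^4\lambda_2^2}&\dfrac{|E|\,n\,d_{\max}\log(nT)}{p^2\lambda_2^2\kappa^2}\\
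\rule{0pt}{26pt}\text{Theorem~\ref{t3}}&\dfrac{|E|\gamma}{p\lambda_2}&\dfrac{|E|\log T}{p\lambda_2\kappa^2}
\end{array}
\]
For the second row, write $h^2(x,x')=1-\cos\{g(x)-g(x')\}$ with $g=\arcsin\sqrt\sigma$. On the relevant range $(g')^2\ge p/8$, and $1-\cos u\ge4u^2/\pi^2$ for $|u|\le\pi/2$. Hence $H_k^2\ge p\lambda_2\kappa^2/(20|E|)$. The factor $K$ disappears from the condition, and the error falls by a factor of at least order $n$. Their conjecture that the first error rate is minimax up to a logarithm therefore fails when $n$ grows polynomially in $T$.

The last theorem concerns the original criterion (\ref{hl}).

\begin{thm}\label{t4}
Let $T\to\infty$ with $\epsilon$ fixed, and let the model, graph and $\mu$ vary with $T$. Suppose that Assumption~\ref{a2} holds, $\log n=o(\log T)$, and all true segments have length at least $\epsilon T$. Let $(\bar K,\bar\tau)$ minimize (\ref{hl}).

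(a) If $T\min_kH_k^2/(n\log T)\to\infty$, then $P(\bar K=K)\to1$ and $\max_k|\bar\tau_k-\tau_k|/T\to0$ in probability.

(b) If $K=1$, all scores lie in $[-1,1]$, and $TH_1^2/(n\log T)\to0$, then $P(\bar K=0)\to1$.
\end{thm}

Part (a) contains Theorem 1 of Han and Lee (2024) as the case of a fixed model. If $n\to\infty$ and $\log n=o(\log T)$, then $\gamma=o(n\log T)$. In the setting of part (b) with $\gamma\ll TH_1^2\ll n\log T$, criterion (\ref{hl}) therefore misses the change, while (\ref{sig}) and (\ref{refine}) locate it at the optimal rate.

\section{Practical Optimization of Local MDL}\label{s4}

The codebook is never searched. Each $\hat L_I$ is the value of a concave maximization, and the proofs tolerate an error of $1/3$ in each value. Once the significant intervals are known, two greedy passes finish the computation.
\begin{enumerate}
\item Start from $r_0=0$. Let $r_k$ be the smallest right endpoint of a significant interval inside $(r_{k-1},T]$, and stop when there is none. The number of steps is $\hat K$.
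\item Start from $l_{\hat K+1}=T$. For $k=\hat K,\dots,1$, let $l_k$ be the largest left endpoint of a significant interval inside $(0,l_{k+1}]$.
\end{enumerate}
This takes $O(T^2)$ fits. Under Assumption~\ref{a1} it is enough to use the triples $(a,s,b)=(s-2^j,s,s+2^j)$ in (\ref{sig}), which takes $O(T\log T)$ fits. Discarding triples does not affect Theorem~\ref{t1}(a). The proof of Theorem~\ref{t3} then applies with the window sizes rounded up to powers of two, which at most doubles $226$, $112$ and $C_1$.

\section{Concluding Remarks}\label{s5}

When the schedule may react to the outcomes, the information needed to count the change points of a ranking is described by (\ref{minimax}). The range of the scores and the spectral gap affect how fast this information accumulates, but they do not enter the threshold $12\gamma$.

Some questions remain. The additive terms in (\ref{minimax}) leave a gap on large graphs of bounded degree, and the lower bounds assume $T\ge n^3$. The lower bounds are worst cases over schedules, so we do not claim that the signal condition of Theorem~\ref{t3} is necessary under independent sampling. Finally, the constants have not been optimized and no numerical experiments are reported.

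\appendix
\section{Proof and Technical Details}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Call an interval \emph{stationary} if it lies inside one segment, and write $\theta^*$ for the score vector of that segment. We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at 1 ever reaches $e^x$ with probability at most $e^{-x}$.

\subsection{Lemmas}

Let $\Omega_0$ be the event that every observed outcome has true conditional probability at least $T^{-3}$. A union bound gives $P(\Omega_0)\ge1-T^{-2}$.

\begin{lemma}\label{l1}
On $\Omega_0$, every stationary interval $I$ satisfies
\[
\hat L_I-L_I(\theta^*)\le2\max_{w\in\W}\{L_I(\theta^*+w)-L_I(\theta^*)\}+17/16.
\]
\end{lemma}

\begin{proof}
Put $s_t=2y_t-1$ and
\[
g_t(v)=\log\sigma\{s_t(\theta^*[e_t]+v)\}-\log\sigma(s_t\theta^*[e_t]).
\]
Then $g_t(0)=0$, $-1/4\le g_t''\le0$, and
\[
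F(u):=L_I(\theta^*+u)-L_I(\theta^*)=\sum_{t\in I}g_t(u[e_t]).
\]
Fix $u\in\R^n$.

\emph{Step 1: truncation.} Sort the coordinates of $u$, shrink every consecutive gap that exceeds $4\log T$ to $4\log T$, and translate so that the coordinate of item 1 is zero. Call the result $v$. For each edge, either $v[e]=u[e]$, or the two have the same sign and $4\log T\le|v[e]|\le|u[e]|$. Consider the second case for $e=e_t$. If $s_tu[e]<0$, then $g_t(v[e])\ge g_t(u[e])$. Otherwise,
\[
g_t(u[e])-g_t(v[e])\le-\log\sigma(s_t\theta^*[e]+4\log T)\le T^{-4}e^{-s_t\theta^*[e]}\le T^{-1},
\]
because $e^{s_t\theta^*[e]}\ge\sigma(s_t\theta^*[e])\ge T^{-3}$ on $\Omega_0$. Hence $F(u)\le F(v)+1$.

\emph{Step 2: rounding.} Let $q_e$ be the element of $Q$ of least modulus that has the sign of $v[e]$ and satisfies $|q_e|\ge|v[e]|/2$. It exists, since $|v[e]|/2\le2n\log T\le2^\nu T^{-1/2}$. By minimality, either $|q_e|\le T^{-1/2}$ or $0<|q_e|\le|v[e]|$. The set
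\[
\{w\in\R^n:\ w_1=0,\ w[e]\text{ lies between $0$ and $q_e$ for all }e\in E\}
\]
contains $v/2$, and it is a bounded polytope because $\G$ is connected. At a vertex of this polytope, $n-1$ linearly independent edge constraints are tight. These edges form a spanning tree, so the vertex belongs to $\W$. Thus there is a random vertex $w\in\W$ with $\mathbb Ew=v/2$, where $\mathbb E$ refers only to this auxiliary randomness.

Let $e=e_t$. If $0<|q_e|\le|v[e]|$, then $w[e]=\xi v[e]$ with $0\le\xi\le1$ and $\mathbb E\xi=1/2$. Concavity gives $\mathbb Eg_t(w[e])\ge g_t(v[e])/2$. If $|q_e|\le T^{-1/2}$, then $w[e]$ has variance at most $1/(4T)$, and Taylor's theorem gives
\[
\mathbb Eg_t(w[e])\ge g_t(v[e]/2)-\frac1{32T}\ge\frac12g_t(v[e])-\frac1{32T}.
\]
Summing over $t$ yields $F(v)\le2\max_{w\in\W}F(w)+1/16$.
\end{proof}

\begin{lemma}\label{l2}
With probability at least $1-2T^{-2}$, for all stationary $I$ and all $\theta\in\R^n$,
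\begin{align}
\hat L_I-L_I(\theta^*)&\le2\gamma-1/2,\label{lr}\\
L_I(\theta)-L_I(\theta^*)&\le4\gamma-1-D_I(\theta,\theta^*).\label{lrd}
\end{align}
\end{lemma}

\begin{proof}
Fix $w\in\W$ and a left endpoint $a$. As $b$ runs through the segment containing $a+1$, the ratio $\exp\{L_{(a,b]}(\theta^*+w)-L_{(a,b]}(\theta^*)\}$ is a martingale under any schedule. Apply Ville's inequality and a union bound over at most $N_0T$ pairs $(w,a)$. With probability at least $1-T^{-2}$, all these ratios are at most $N_0T^3=e^{\gamma-1}$. Lemma~\ref{l1} now gives (\ref{lr}). The definition of $D$ gives the identity
\begin{equation}\label{mid}
L_I(\theta)-L_I(\theta^*)+D_I(\theta,\theta^*)=2\Big\{L_I\Big(\frac{\theta+\theta^*}2\Big)-L_I(\theta^*)\Big\},
\end{equation}
and (\ref{lrd}) follows.
\end{proof}

\begin{lemma}\label{l3}
Under Assumption~\ref{a1}, with probability at least $1-T^{-2}$, for all stationary $I$ and all $\theta\in\R^n$,
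\begin{equation}\label{des}
D_I(\theta,\theta^*)\ge|I|H^2(\theta,\theta^*)/4-\gamma.
\end{equation}
On this event, for all $k$ and all integers $1\le m\le\Delta_k$,
\begin{equation}\label{jlow}
J_k(\tau_k-m,\tau_k+m)\ge mH_k^2/8-2\gamma.
\end{equation}
\end{lemma}

\begin{proof}
Fix a segment and put $f_e(x)=h^2(\theta^*[e]+x,\theta^*[e])\in[0,1)$. Cut the real line at 0 and at the solutions of $f_e(x)=2^{-j}$, $1\le j\le\nu$. There are at most $2\nu+1$ breakpoints. Any $x,x'$ in the same closed cell satisfy
\begin{equation}\label{cell}
f_e(x)\le2f_e(x')+1/(4T).
\end{equation}
Let $\mathcal V$ be the set of $w$ with $w_1=0$ such that $w[e]$ is a breakpoint of $f_e$ for every edge of some spanning tree. This set is nonrandom, and $|\mathcal V|\le N_0$.

Given $u=\theta-\theta^*$, choose for each edge a cell containing $u[e]$. The vectors $w$ with $w_1=0$ and every $w[e]$ in the chosen cell form a nonempty polyhedron. It contains no line, because each cell lies in a half-line and $\G$ is connected. So it has a vertex, which belongs to $\mathcal V$ as in Lemma~\ref{l1}.

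Write $\bar f(w)=\sum_e\mu(e)f_e(w[e])$. Since $e^{-x}\le1-x/2$ on $[0,1]$, for fixed $w$ and $a$ the process
\[
\exp\sum_{a<t\le b}\{\bar f(w)/2-f_{e_t}(w[e_t])\}
\]
is a supermartingale in $b$. Each left endpoint $a$ determines its segment. So with probability at least $1-T^{-2}$, for all stationary $I$ and all $w$ in the corresponding set $\mathcal V$,
\[
\sum_{t\in I}f_{e_t}(w[e_t])\ge|I|\bar f(w)/2-(\gamma-1).
\]
Take $w$ to be the vertex attached to $u$. Using $D\ge2h^2$ and then (\ref{cell}) twice,
\[
D_I(\theta,\theta^*)\ge\sum_{t\in I}f_{e_t}(w[e_t])-\frac14\ge\frac{|I|\bar f(u)}4-\frac1{16}-(\gamma-1)-\frac14.
\]
This proves (\ref{des}). Inequality (\ref{jlow}) follows from $H^2(\theta,\theta^{(k)})+H^2(\theta,\theta^{(k+1)})\ge H_k^2/2$.
\end{proof}

The next lemma is a version of the robust testing bound of Baraud and Birg\'e (2018). We include its short proof. Let $p_\theta(e,y)$ be the probability of outcome $y$ on edge $e$ under $\theta$.

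\begin{lemma}\label{l4}
Let Assumption~\ref{a2} hold. Suppose that $H(\theta,\theta')=\eta$, $H(\theta,\vartheta)\le\eta/22$ and $H(\theta',\vartheta')\le\eta/22$. Put $\varphi=(\sqrt{p_\vartheta}-\sqrt{p_{\vartheta'}})/(\sqrt{p_\vartheta}+\sqrt{p_{\vartheta'}})$. For a single comparison,
\[
E_\theta e^{-\varphi/16}\le e^{-\eta^2/140},\qquad E_{\theta'}e^{\varphi/16}\le e^{-\eta^2/140}.
\]
\end{lemma}

\begin{proof}
Work in $L^2$ of the product of $\mu$ and counting measure. Let $f=\sqrt{p_\vartheta}$, $g=\sqrt{p_{\vartheta'}}$, $r=\sqrt{p_\theta}$ and $\delta=\|f-g\|$. Then $\delta\ge\sqrt2\,(20/22)\eta$ and $\|r-f\|\le\delta/20$. The identity
\[
4f^2\varphi=(f^2-g^2)+2(f-g)^2+(f-g)^2\varphi
\]
and $|\varphi|\le1$ give $\int f^2\varphi\ge\delta^2/4$. Also $|f\varphi|\le|f-g|$ and $r^2-f^2=2f(r-f)+(r-f)^2$. Therefore
\[
E_\theta\varphi\ge\delta^2\Big(\frac14-\frac1{10}-\frac1{400}\Big)\ge\frac{\delta^2}7,\qquad E_\theta\varphi^2=\|r\varphi\|^2\le(1.05\,\delta)^2.
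\]
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $E_\theta e^{-\varphi/16}\le1-\delta^2/220\le e^{-\eta^2/140}$. The other bound is symmetric.
\end{proof}

The last lemma finds, in any graph, the structure needed for the lower bound.

\begin{lemma}\label{l5}
Let $W=\sum_i\log\deg(i)$. The items can be divided into \emph{probes} and \emph{anchors}, with a rooted spanning forest on the subgraph induced by the anchors, so that the following hold. Each probe $a$ has at least $\deg(a)^{1/16}$ neighbors on one path that descends from a root, and
\[
\sum_{\text{probes }a}\log\deg(a)\ge(W-6n)/18.
\]
\end{lemma}

\begin{proof}
Give vertex $v$ the weight $\omega_v=\log\deg(v)$, and put $k_v=\deg(v)^{1/16}$. Let $v$ send the mass $\omega_v/\deg(v)\le\deg(v)^{-1/2}$ to each neighbor. The total mass is $W$. Call $u$ a \emph{hub} if it receives more than $8\omega_u$. The hubs have total weight at most $W/8$. Say that $v$ \emph{prefers} a neighbor $u$ if $\omega_u\ge8\omega_v$, or if $u$ is a hub and $\omega_u\ge\omega_v/2$.

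Run a depth-first search in which a vertex is \emph{free} until it is visited or declared a probe. On first visiting $v$, declare as a probe every free non-hub $u$ that has at least $k_u$ neighbors on the path from the root to $v$. Then move to a free neighbor of $v$, choosing a preferred one if possible. Backtrack when there is no free neighbor, and start a new root at a free vertex when the path is empty. The visited vertices are the anchors.

The probes have the required neighbors by construction. We also have three facts.
\begin{enumerate}
\item[(i)] Of two adjacent anchors, one is an ancestor of the other, since the search never backtracks from a vertex with a free neighbor.
\item[(ii)] A non-hub anchor $u$ has fewer than $k_u$ neighbors among its ancestors. Otherwise it would have become a probe by the time its parent was visited.
\item[(iii)] Call an anchor \emph{exceptional} if it prefers its first child. First children are distinct, so the exceptional anchors have total weight at most $W/8+2(W/8)$. Any other anchor has no preferred neighbor among its descendants.
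\end{enumerate}

Let $W_P$ be the total weight of the probes. Probes are not hubs, so the mass sent by or to probes is at most $9W_P$. The mass sent by hubs or exceptional anchors is at most $W/2$. The mass sent from $v$ to $u$ with $\deg(v)\ge\deg(u)^2$ is at most 1 for each $u$.

All remaining mass goes from an anchor $v$, neither a hub nor exceptional, to an anchor $u$ with $\omega_u>\omega_v/2$. By (ii), the part sent to ancestors is at most $k_v\deg(v)^{-1/2}\le1$ for each $v$. If $u$ is a descendant of $v$, then $v$ does not prefer $u$, by (iii). So $u$ is not a hub and $\omega_u<8\omega_v$, which gives $\deg(v)^{-1/2}<1/k_u$. By (ii), this part is at most 1 for each $u$. By (i) there is no other case. Altogether $W\le9W_P+W/2+3n$.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}

Work on the event of Lemma~\ref{l2}. If $(a,b]$ is stationary, then $\hat L_{(a,b]}\ge L_{(a,b]}(\theta^*)$, and (\ref{lr}) bounds the left side of (\ref{sig}) by $4\gamma-1$. This proves (a).

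Suppose that $J_k(a,b)>12\gamma$, which forces $a<\tau_k<b$. Apply (\ref{lrd}) on both sides of $\tau_k$ and take the supremum over $\theta$:
\[
\hat L_{(a,b]}\le L_{(a,\tau_k]}(\theta^{(k)})+L_{(\tau_k,b]}(\theta^{(k+1)})+8\gamma-2-J_k(a,b).
\]
The split at $\tau_k$ thus gains more than $4\gamma+2$. Hence
\begin{equation}\label{power}
J_k(a,b)>12\gamma\quad\Longrightarrow\quad(a,b]\text{ is significant.}
\end{equation}

For cut points as in (b), the $K$ intervals $(\rho_{k-1},\rho_k]$ are disjoint and significant. So $\hat K=K$, $r_k\le\rho_k$ and $l_k\ge\rho_{k-1}$. By (a), there are at least $k$ change points strictly before $r_k$ and at least $K-k+1$ strictly after $l_k$. Thus $l_k<\tau_k<r_k$.

If $J_k(\rho_{k-1},r_k-1)>12\gamma$, then (\ref{power}) gives $k$ disjoint significant intervals inside $(0,r_k-1]$, contrary to the definition of $r_k$. The bound for $l_k$ is symmetric. \qed

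\subsection{Proof of Theorem~\ref{t2}}

Fix a schedule and a level $s$. Let $P_0$ be a mixture of models with $K=0$, and $P_1$ a mixture of models with $K\in\{1,2\}$. Suppose that their total variation distance is at most $1/4$ and that $P_1(S<s)\le1/12$. Then every estimator satisfies
\[
P_0(\check K\ne0)+P_1(\check K=0,\ S\ge s)\ge2/3.
\]
Since $S=\infty$ when $K=0$, some component of one mixture has $P(\check K\ne K,\,S\ge s)\ge1/3$. We give three such constructions.

\medskip\noindent\emph{Construction 1: $s=c\log T$ on any graph, with scores in $[-1,1]$.}
Always compare the same pair. Under $P_0$ all scores are zero. Put $m=2\lfloor(\log_2T)/4\rfloor$ and $N=\lfloor T/m\rfloor-2$. Under $P_1$, draw $j$ uniformly from $\{1,\dots,N\}$ and raise one score of the pair to 1 during $(jm,(j+1)m]$. A cut point in the middle of this block shows that
\[
S\ge(m/2)\inf_x\{D(x,0)+D(x,1)\}\ge c\log T.
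\]
Under $P_0$, the $N$ block likelihood ratios are independent, have mean 1, and are at most $2^m\le\sqrt T$. Their average $dP_1/dP_0$ has variance at most $\sqrt T/N$. The total variation distance is therefore at most $1/4$ for $T\ge T_0$.

\medskip\noindent\emph{Construction 2: $s=cW-Cn$ on any graph.}
Take the probes and forest of Lemma~\ref{l5}. For each probe $a$, put $b_a=\lfloor\log_2(1+\deg(a)^{1/16})\rfloor\ge1$, and select $2^{b_a}-1$ of its neighbors on one descending path. Then
\[
R:=\sum_a(b_a-1)\ge\frac1{16}\sum_a\log\deg(a)-2n\ge\frac W{288}-3n,\qquad\sum_ab_a\le n^2.
\]
If $R=0$, Construction 1 already gives the claim. So assume $R>0$, in which case the forest has an edge. Put $\tau=T-\sum_ab_a\ge n^2(n-1)$.

Up to time $\tau$, the schedule cycles through the forest edges, so each is compared at least $n^2$ times. It then runs a binary search for each probe $a$. The probe meets the median, by depth, of its remaining selected neighbors. The deeper ones are kept if the probe wins, and the shallower ones if it loses. This takes $b_a$ comparisons, with distinct opponents.

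Let $M=\log(4n^2)>2$. Under $P_0$, an anchor at depth $j$ has score $2Mj$. The scores of the selected neighbors of $a$ divide the line into $2^{b_a}$ cells. Fix an odd multiple of $M$ in each cell, and draw the score of $a$ uniformly from these values, independently across probes. Under $P_1$, the anchors have the same scores up to time $\tau$, the probes have score zero, and all scores are zero after $\tau$.

The data up to $\tau$ have the same law in both cases and are independent of the later data. Under $P_1$, the later outcomes are fair coin flips. Under $P_0$, they would be exactly fair coin flips if the higher score always won, because binary search matches cells bijectively with outcome strings. The probability of any upset after $\tau$ is at most $n^2e^{-M}=1/4$. This bounds the total variation distance.

It remains to bound $S=J_1(0,T)$ under $P_1$. Fix any $\theta$. If $\theta_{\rm child}-\theta_{\rm parent}\le2$ on some forest edge, that edge contributes at least $n^2D(2,4)\ge cR$. Otherwise, the selected neighbors of each probe $a$ have $\theta$-values more than 2 apart. Then $\theta_a$ is within distance 1 of at most one opponent, and the comparisons after $\tau$ contribute at least $RD(1,0)$. Thus $S\ge cR$ on every sample path.

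The larger of the levels in Constructions 1 and 2 is at least their average. This proves (a).

\medskip\noindent\emph{Construction 3: $s=cn\log n$ on the complete graph, with scores in $[-1,1]$.}
We may assume that $n$ exceeds a large universal constant, since otherwise Construction 1 proves (b). Put $N=\lfloor n/2\rfloor$, $m=\lfloor\sqrt n\rfloor$ and $\tau=T-Nm$. Items $1,\dots,N$ are anchors, with equally spaced scores $-1=g_1<\dots<g_N=1$. The next $N$ items are probes, and any remaining item has score zero.

Under $P_0$, the probe scores are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, and nothing changes. Under $P_1$, the probe scores are zero, and all scores become zero after $\tau$.

Up to time $\tau$, the schedule cycles through the pairs $(1,j)$, $2\le j\le N$, so each is compared at least $n^2$ times. Each probe then plays $m$ games. Write $\vartheta$ for its score under $P_0$. Before each game, the schedule finds the $x\in[-1,1]$ for which the $P_0$-posterior mean of $\sigma(\vartheta-x)$ is $1/2$. It chooses an anchor $j$ with $g_j$ nearest to $x$. Let $x_t$ be the value $g_j$ chosen for the probe's $t$-th game, and let $\pi_t$ be its $P_0$-probability of winning that game given the past. Then $|\pi_t-1/2|\le1/\{4(N-1)\}$. The chain rule for the Kullback-Leibler divergence gives
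\begin{equation}\label{kl}
{\rm KL}(P_0\|P_1)\le4Nm\Big\{\frac1{4(N-1)}\Big\}^2\longrightarrow0\qquad(n\to\infty).
\end{equation}
By Pinsker's inequality, the total variation distance tends to zero.

For one probe, let $\bar x$ be the mean of $x_1,\dots,x_m$ and let $V=\sum_t(x_t-\bar x)^2\in[0,m]$. We claim that
\begin{equation}\label{ev}
E_0V\ge c\log n.
\end{equation}
The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error of any estimator from below by the reciprocal of the prior Fisher information plus the mean Fisher information of the data. Our prior is smooth, vanishes at $\pm1$ and has information $\pi^2$. The first $t-1$ games determine $x_t$ and have information at most $(t-1)/4$. Hence $E_0(x_t-\vartheta)^2\ge1/(10t)$.

For a bound in the other direction, the mutual information between $\vartheta$ and the $m$ outcomes equals
\[
\sum_{t=1}^mE_0\,{\rm KL}\big({\rm Ber}(\sigma(\vartheta-x_t))\,\|\,{\rm Ber}(\pi_t)\big).
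\]
It is at most the mean divergence of the law of the outcomes given $\vartheta$ from any fixed law. Take the latter to be the uniform mixture over $m$ scores that approximate every point of $[-1,1]$ within $1/m$. A shift of the log-odds by $1/m$ costs at most $1/(8m^2)$ per game, so the mutual information is at most $\log m+1$. Pinsker's inequality, the bound on $|\pi_t-1/2|$, and $|\sigma(z)-1/2|\ge c|z|$ for $|z|\le2$ now give $\sum_tE_0(x_t-\vartheta)^2\le C\log m$. By Jensen's inequality, $E_0(\bar x-\vartheta)^2\le C(\log m)/m$. Therefore
\[
E_0V\ge\frac12\sum_{t\le\sqrt m}E_0(x_t-\vartheta)^2-\sqrt m\,E_0(\bar x-\vartheta)^2\ge\frac{\log m}{40}-\frac{C\log m}{\sqrt m},
\]
which proves (\ref{ev}).

Under $P_0$, the variables $V_a$ of the $N$ probes are independent copies of $V$, and ${\rm Var}(V)\le mE_0V$. By Chebyshev's inequality, $\sum_aV_a\ge NE_0V/2$ except with probability $4m/(NE_0V)\to0$. By (\ref{kl}), this event also has $P_1$-probability tending to 1.

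We bound $S$ on this event. Fix $\theta$, translated so that $\theta_1=g_1$. If $|\theta_j-g_j|>m^{-1/2}$ for some anchor $j$, the pair $(1,j)$ contributes at least $cn^2/m\ge cn\log n$. Otherwise all anchors have $|\theta_j|\le2$. Let $\theta_a'$ be $\theta_a$ clipped to $[-2,2]$. A game between probe $a$ and anchor $j$ contributes
\[
D(\theta_a-\theta_j,0)\ge c(\theta'_a-\theta_j)^2\ge c\{(\theta_a'-g_j)^2/2-1/m\}.
\]
These contributions sum to at least $c\sum_a(V_a/2-1)$, which is at least of order $n\log n$ by (\ref{ev}). So $S\ge cn\log n$. Together with Construction 1, this proves (b). \qed

\subsection{Proof of Theorem~\ref{t3}}

(a) Let $\Omega$ be the intersection of the events of Lemmas~\ref{l2} and~\ref{l3}. Put
\[
m_k=\lfloor112\gamma/H_k^2\rfloor+1\le113\gamma/H_k^2\le\Delta_k/2.
\]
The windows $(\tau_k-m_k,\tau_k+m_k]$ are disjoint. On $\Omega$ they are significant, by (\ref{jlow}) and (\ref{power}). As in the proof of Theorem~\ref{t1}, $\hat K=K$ and
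\begin{equation}\label{br}
\tau_k-m_k\le l_k<\tau_k<r_k\le\tau_k+m_k.
\end{equation}
Since $l_k<\hat\tau_k<r_k$, the error is at most $m_k-1$.

(b) Take $C_1=260\cdot22^2$, so that $m_k\le\Delta_k/100$. On $\Omega$, the interval $(r_{k-1},l_k]$ lies in segment $k$ and has length at least $0.98n_k$. Hence $B_k$ belongs to the family $\mathcal D_k$ of dyadic intervals of length at least $n_k/13$ in the middle half of segment $k$. This family is nonrandom and has at most 13 members. By (\ref{lrd}), $D_{B_k}(\hat\theta^{(k)},\theta^{(k)})\le4\gamma$. By (\ref{des}),
\[
H^2(\hat\theta^{(k)},\theta^{(k)})\le20\gamma/|B_k|\le260\gamma/n_k.
\]
So on $\Omega$, both fits used for $\tilde\tau_k$ are within $H_k/22$ of their targets.

Now fix one of the at most 169 pairs of blocks in $\mathcal D_k\times\mathcal D_{k+1}$. Condition on the data in these two blocks, and suppose that both resulting fits are within $H_k/22$ of their targets. Let $\varphi_t$ be the summands of (\ref{refine}) computed from these fits. The observations in $(\tau_k-m_k,\tau_k+m_k]$ are independent of the two blocks. By Lemma~\ref{l4},
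\[
\exp\sum_{t=\tau_k+1}^{\tau_k+j}\{\varphi_t/16+H_k^2/140\},\qquad0\le j\le m_k,
\]
is a supermartingale. Thus the probability that $\sum_{t=\tau_k+1}^{\tau_k+j}\varphi_t\ge0$ for some $x\le j\le m_k$ is at most $e^{-xH_k^2/140}$. Running time backward gives the same bound for the event that $\sum_{t=\tau_k-j+1}^{\tau_k}\varphi_t\le0$ for some such $j$.

On $\Omega$, the point $\tau_k$ is a candidate in (\ref{refine}), by (\ref{br}). So $|\tilde\tau_k-\tau_k|\ge x$ implies one of these two events for one of the pairs of blocks. A union bound finishes the proof. \qed

\subsection{Proof of Theorem~\ref{t4}}

In this proof, constants may depend on $\epsilon$. Put $p_T=\frac12(n+d+1)\log T$. Since $d<n$, we have $p_T\asymp n\log T$. The assumption on $n$ gives $\log N_0=o(p_T)$ and $\gamma=O(p_T)$. An admissible segmentation with $K'$ change points has $K'\le1/\epsilon$, and its penalty in (\ref{hl}) is $(K'+1)p_T+o(p_T)$, uniformly.

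Form a grid from $0$, $T$, the true change points, and the multiples of $\lfloor\epsilon T\rfloor$ in $[0,T]$. Its size is bounded. The observations are independent, so the likelihood ratios in Lemma~\ref{l2} are martingales both forward and backward from a grid point. By Ville's inequality, with probability $1-O(1/\log T)$ they are all at most $N_0\log T$ on stationary intervals with an endpoint in the grid. Lemma~\ref{l1} then gives $\hat L_I-L_I(\theta^*)=o(p_T)$ uniformly on these intervals, with probability tending to 1.

Cutting an admissible segmentation at the grid points yields boundedly many stationary intervals, each with an endpoint in the grid. Let $L^0$ be the true log-likelihood of all the data. For an admissible segmentation with any choice of scores, let $L'$ be its log-likelihood, and let $D'$ be the sum over $t$ of the divergences $D$ between its log-odds and the true ones. Apply (\ref{mid}) on each piece. With probability tending to 1, uniformly over these choices,
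\begin{equation}\label{glob}
L'-L^0\le-D'+o(p_T).
\end{equation}

(a) Give the minimizer of (\ref{hl}) scores whose log-likelihood is within 1 of the supremum. The true segmentation is admissible. Comparing the two values of the criterion and using (\ref{glob}) gives
\[
(\bar K-K)p_T+(\log_2e)D'\le o(p_T).
\]
Hence $\bar K\le K$ and $D'\le Cp_T$ for large $T$. Let $m_k=\lceil C'p_T/H_k^2\rceil=o(T)$. If no estimated change point lies within distance $m_k$ of $\tau_k$, then $J_k(\tau_k-m_k,\tau_k+m_k)\le D'$. For a large constant $C'$, this contradicts (\ref{jlow}). So each of these $K$ disjoint neighborhoods contains an estimated change point, which proves (a).

(b) Let $X=L^0-L_{(0,T]}(\theta^{(1)})$. For bounded scores, the Kullback-Leibler divergence of a comparison is at most $Ch^2$, so $EX\le CTH_1^2$. Also $E\max(-X,0)\le Ee^{-X}=1$. Hence $X=o_P(p_T)$, and the segmentation without change points has criterion value at most $p_T-(\log_2e)L^0+o_P(p_T)$. By (\ref{glob}), every other admissible segmentation has value at least $2p_T-(\log_2e)L^0-o(p_T)$. Thus $P(\bar K=0)\to1$. \qed

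\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011), ``Improved algorithms for linear stochastic bandits,'' \emph{Advances in Neural Information Processing Systems}, 24.

Baraud, Y. and Birg\'e, L. (2018), ``Rho-estimators revisited: General theory and applications,'' \emph{Annals of Statistics}, 46, 3767--3804.

Barron, A. R. and Cover, T. M. (1991), ``Minimum complexity density estimation,'' \emph{IEEE Transactions on Information Theory}, 37, 1034--1054.

Bong, H., Li, W., Shrotriya, S., and Rinaldo, A. (2020), ``Nonparametric estimation in the dynamic Bradley-Terry model,'' in \emph{International Conference on Artificial Intelligence and Statistics}.

Bradley, R. A. and Terry, M. E. (1952), ``Rank analysis of incomplete block designs: I. The method of paired comparisons,'' \emph{Biometrika}, 39, 324--345.

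Fan, J., Hou, J., and Yu, M. (2022), ``Uncertainty quantification of MLE for entity ranking with covariates,'' arXiv:2212.09961.

Fang, S., Han, R., Luo, Y., and Xu, Y. (2026), ``Recent advances in the Bradley--Terry model: Theory, algorithms, and applications,'' arXiv:2601.14727.

Frick, K., Munk, A., and Sieling, H. (2014), ``Multiscale change point inference,'' \emph{Journal of the Royal Statistical Society, Series B}, 76, 495--580.

Fryzlewicz, P. (2024), ``Narrowest significance pursuit: Inference for multiple change-points in linear models,'' \emph{Journal of the American Statistical Association}, 119, 1633--1646.

Gill, R. D. and Levit, B. Y. (1995), ``Applications of the van Trees inequality: A Bayesian Cram\'er-Rao bound,'' \emph{Bernoulli}, 1, 59--79.

Glickman, M. E. (1999), ``Parameter estimation in large dynamic paired comparison experiments,'' \emph{Journal of the Royal Statistical Society, Series C}, 48, 377--394.

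Han, Y. and Lee, T. C. M. (2024), ``Change point detection in pairwise comparison data with covariates,'' arXiv:2408.13642.

Horstein, M. (1963), ``Sequential transmission using noiseless feedback,'' \emph{IEEE Transactions on Information Theory}, 9, 136--143.

Lattimore, T. (2023), ``A lower bound for linear and kernel regression with adaptive covariates,'' in \emph{Conference on Learning Theory}, PMLR 195, 2095--2113.

Li, W., Rinaldo, A., and Wang, D. (2022), ``Detecting abrupt changes in sequential pairwise comparison data,'' \emph{Advances in Neural Information Processing Systems}, 35, 37851--37864; arXiv:2205.12431.

Li, X., Xu, M., and Hu, G. (2026), ``When do sports leagues stop being competitive? Bayesian detection of competitive-balance eras from match-level data,'' arXiv:2611.07335.

Luce, R. D. (1959), \emph{Individual Choice Behavior}, Wiley.

Pilliat, E., Carpentier, A., and Verzelen, N. (2023), ``Optimal multiple change-point detection for high-dimensional data,'' \emph{Electronic Journal of Statistics}, 17, 1240--1315.

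Tsybakov, A. B. (2009), \emph{Introduction to Nonparametric Estimation}, Springer.

\endgroup

\end{document}
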